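\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hZ}{\hat{\mathcal{Z}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}

\title{\bf Persistent Sampling:\\A Short Proof of Consistency and the Bias Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \emph{Persistent sampling} (PS) is a \emph{sequential Monte Carlo} (SMC) sampler that resamples each generation of particles from all earlier ones. Its weights contain its own estimates of the normalizing constants, which complicates the analysis. Karamanis and Seljak stated that, under four regularity conditions, PS estimates normalizing constants and posterior expectations consistently, and that with $N$ particles the former estimates have relative bias $\cO(1/N)$. We give a short, self-contained proof of all three statements. The PS weight is the exact mixture weight times a harmonic mean of the ratios of estimated to true normalizing constants. Since a mean lies between its smallest and largest arguments, consistency follows from the triangle inequality. Replacing the harmonic mean by the arithmetic mean then gives the bias bound. The only assumption is that the likelihood is positive and bounded above, and the bounds hold for every $N$.
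\end{abstract}

\section{Introduction}

\textit{Sequential Monte Carlo} (SMC) samplers carry a population of particles from the prior to the posterior by repeated \emph{reweighting}, \emph{resampling}, and \emph{moving}, and they estimate the marginal likelihood along the way~\citep{delmoral2006}. \textit{Persistent sampling} (PS), introduced by \citet{karamanis2024}, keeps every generation of particles and weights the whole pool as a sample from the mixture of the earlier targets. The density of this mixture involves unknown normalizing constants, so PS substitutes its own estimates. Each weight therefore depends on the entire history of the run.

\citet{karamanis2024} state three theorems about PS: consistency of the normalizing constant estimates, consistency of posterior expectations, and an $\cO(1/N)$ bound on the bias of the former. They assume two-sided bounds on likelihood ratios, a lower bound on the normalizing constants, uniformly ergodic \textit{Markov chain Monte Carlo} (MCMC) kernels, and a minimum temperature increment. Each theorem receives a separate argument, based in turn on limit theorems, a Lipschitz estimate for the weights, and a Taylor expansion. These are the only proofs we know of. They treat the particles as independent draws from the targets, and they have further gaps, which we describe in Section~\ref{sec:discussion}.

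Here we derive all three theorems from one observation: the estimated constants enter a weight only through a single factor, a harmonic mean of the ratios $\hZ_s/\cZ_s$. Each step of the algorithm then contributes a one-line identity for the error. Taking $L^2$ norms in these identities proves both consistency theorems, and taking expectations proves the bias bound. The MCMC kernels need only leave their targets invariant.

Several ingredients come from earlier work. Mixture weights and their unbiasedness go back to \citet{veach1995} and \citet{owen2000}, and \citet{nguyen2016} used them with estimated constants to recycle SMC output. Comparing random weights with deterministic ideal ones is the strategy of \citet{karamanis2024}, and before them of \citet{marin2012} for adaptive multiple importance sampling. The step-by-step $L^2$ induction, including its treatment of normalization, is standard for particle filters~\citep{crisan2002}. Bounding the bias of a ratio by the Cauchy--Schwarz inequality is also standard~\citep{crisan2014,agapiou2017}, although those arguments start from an unbiased numerator and denominator, which PS lacks. Bounds on the gap between arithmetic and harmonic means are classical~\citep{shisha1967,meyer1984}, and we prove the one we use. Our contribution is the harmonic mean factorization, which lets these elementary tools handle the feedback in PS.

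Section~\ref{sec:background} recalls the algorithm. Section~\ref{sec:method} derives the three identities and states the theorems, and Section~\ref{sec:discussion} compares the argument with the original one. The proofs are in Appendix~A.

\section{Background}
\label{sec:background}

Let $\pi$ be a \textit{prior distribution} on a measurable space $\Theta$, and let $\cL>0$ be a \textit{likelihood function}. We write $\nu(f)=\int f\,d\nu$ and $\|X\|_2=(\E X^2)^{1/2}$. All test functions $f$ are bounded and measurable. The \textit{marginal likelihood} is $\cZ=\pi(\cL)<\infty$ and the \textit{posterior} is $\cP=\cL\pi/\cZ$. Temperatures $0=\beta_1\le\beta_2\le\dots\le\beta_T=1$ define the targets
\begin{equation}
p_t=g_t\,\pi,\qquad g_t=\cL^{\beta_t}/\cZ_t,\qquad \cZ_t=\pi(\cL^{\beta_t}).
\end{equation}
We set $\beta_t=1$ for $t>T$. For each $t\ge2$, $\cK_t$ is a Markov kernel that leaves $p_t$ invariant.

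The temperatures and kernels are deterministic. This is the setting of the original theorems, in which $\cZ_t$ is a constant and the bias bound is a function of the schedule. Adaptive choices are considered in Section~\ref{sec:variants}.

\subsection{Persistent Sampling}

PS draws $\theta_1^1,\dots,\theta_1^N$ independently from $\pi$ and sets $\hZ_1=1$. For $t\ge2$ it builds generation $t$ by the three steps below. We denote the empirical measure of generation $t$, the pool of earlier generations, and the mixture of earlier targets by
\begin{equation}
\eta_t=\frac1N\sum_{i=1}^N\delta_{\theta_t^i},\qquad
\tilde\eta_t=\frac1{t-1}\sum_{s<t}\eta_s,\qquad
\tilde p_t=\frac1{t-1}\sum_{s<t}p_s .
\end{equation}

\subsubsection{Reweighting}

The weight function, the estimate of $\cZ_t$, and the normalized weighted pool are
\begin{equation}
\label{eq:ps}
w_t=\frac{\cL^{\beta_t}}{\frac1{t-1}\sum_{s<t}\cL^{\beta_s}/\hZ_s},\qquad
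\hZ_t=\tilde\eta_t(w_t),\qquad
\mu_t(f)=\frac{\tilde\eta_t(w_tf)}{\hZ_t}.
\end{equation}
Since $\cL>0$, every $\hZ_t$ is positive and $\mu_t$ is a probability measure.

\subsubsection{Resampling}
\label{sec:resampling}

Multinomial resampling draws $N$ particles independently from $\mu_t$. We use only that, given the earlier generations, the $N$ draws are independent and the average of their laws is $\mu_t$. Stratified and residual resampling also have this property.

\subsubsection{Moving}

Each resampled particle is moved independently by $\cK_t$, which gives $\theta_t^1,\dots,\theta_t^N$. The kernel represents the whole moving step. It may consist of any number of MCMC transitions, and this number may depend on $N$.

\subsection{Computing Expectations}

The PS estimate of $\cP(f)$ is the weighted average of $f$ over the pool. This is $\mu_T(f)$ if the pool holds the first $T-1$ generations, and $\mu_{T+1}(f)$ if it holds all $T$. Our results cover both.\footnote{The formula printed by \citet{karamanis2024} omits the division by the size of the pool, and sums over $T$ generations with weights defined for $T-1$. The weights must sum to one, as $f=1$ shows. The pool must also match the mixture: for $T=2$, weighting both generations by $w_2=\cL$ gives a limit proportional to $\cL\,(\pi+\cP)$ instead of $\cL\pi$.}

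\section{Method}
\label{sec:method}

\subsection{Error Identities}

Write $r_s=\hZ_s/\cZ_s$. We fix $t\ge2$ and follow the error through one iteration. The auxiliary quantities $v$, $a_s$, $H$, and $\varepsilon$ below depend on $t$.

\subsubsection{Reweighting}

Substituting $\cL^{\beta_s}/\hZ_s=g_s/r_s$ in Eq.~\ref{eq:ps} gives the factorization
\begin{equation}
\label{eq:factor}
\frac{w_t}{\cZ_t}=vH,\qquad\text{where}\quad
v=\frac{(t-1)\,g_t}{\sum_{u<t}g_u},\quad
H=\Bigl(\sum_{s<t}\frac{a_s}{r_s}\Bigr)^{-1},\quad
a_s=\frac{g_s}{\sum_{u<t}g_u}.
\end{equation}
The functions $v$ and $a_s$ are deterministic. The first is the density of $p_t$ with respect to $\tilde p_t$, so $\tilde p_t(vf)=p_t(f)$. The $a_s$ are positive and sum to one, so $H(\theta)$ is a weighted harmonic mean of $r_1,\dots,r_{t-1}$. It lies between the smallest and the largest of them, and therefore
\begin{equation}
\label{eq:mean}
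|H(\theta)-1|\le\varepsilon\equiv\max_{s<t}|r_s-1|\qquad\text{for every }\theta .
\end{equation}
Since $r_t\,\mu_t(f)=\tilde\eta_t(Hvf)$, our first identity is
\begin{equation}
\label{eq:reweight}
r_t\,\mu_t(f)-p_t(f)=(\tilde\eta_t-\tilde p_t)(vf)+\tilde\eta_t\bigl((H-1)vf\bigr).
\end{equation}
For $f=1$, the left side is $r_t-1$.

\subsubsection{Resampling}

Resampling uses the normalized measure $\mu_t$, whose error is
\begin{equation}
\label{eq:resample}
\mu_t(f)-p_t(f)=\bigl[r_t\,\mu_t(f)-p_t(f)\bigr]-(r_t-1)\,\mu_t(f).
\end{equation}

\subsubsection{Moving}

Given the earlier generations, $\eta_t(f)$ is an average of $N$ independent variables bounded by $\|f\|_\infty$, and its mean is $\mu_t(\cK_tf)$. Let $\xi=\eta_t(f)-\mu_t(\cK_tf)$. Invariance gives $p_t(\cK_tf)=p_t(f)$, so
\begin{equation}
\label{eq:move}
\eta_t(f)-p_t(f)=(\mu_t-p_t)(\cK_tf)+\xi,\qquad
\E\xi=0,\qquad \|\xi\|_2\le\frac{\|f\|_\infty}{\sqrt N}.
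\end{equation}

\subsection{Bias and Consistency}

The next three theorems imply Theorems 1--3 of \citet{karamanis2024}, in the same order.

\subsubsection{Consistency of Normalizing Constant Estimates}

\begin{theorem}[Normalizing Constants]
\label{thm:Z}
Assume Condition~\ref{C1} below, and let $c_t=(3B)^{t-1}(t!)^2$. For all $t\ge1$ and $N\ge1$,
\begin{equation}
\bigl\|\hZ_t/\cZ_t-1\bigr\|_2\le c_t/\sqrt N .
\end{equation}
In particular, $\hZ_t\xrightarrow{p}\cZ_t$ as $N\to\infty$.
\end{theorem}

\begin{condition}[Bounded likelihood]
\label{C1}
There is $M<\infty$ such that $0<\cL\le M$ on $\Theta$. We write $B=M/\cZ\ge1$.
\end{condition}

The first original condition requires $\cL^{\beta_t}/\cL^{\beta_s}\le M_{ts}$ for all $t,s\le T$. It gives $1/M_{1T}\le\cL\le M_{T1}$, and so implies ours with $B\le M_{1T}M_{T1}$. We do not assume the other three.

Boundedness is used only to control $v$. From $\cL^{\beta_t}\ge M^{\beta_t-1}\cL$ we get $\cZ_t\ge M^{\beta_t-1}\cZ$, and hence $g_t\le B$. The denominator of $v$ contains the term $g_1=1$, so
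\begin{equation}
\label{eq:vbound}
0<v\le tB .
\end{equation}

\subsubsection{Consistency of Posterior Expectations}

\begin{theorem}[Posterior Expectations]
\label{thm:post}
Assume Condition~\ref{C1}. For all $t\ge2$, $N\ge1$, and bounded $f$,
\begin{equation}
\|\mu_t(f)-p_t(f)\|_2\le c_t\|f\|_\infty/\sqrt N .
\end{equation}
In particular, $\mu_T(f)$ and $\mu_{T+1}(f)$ converge in probability to $\cP(f)$ as $N\to\infty$.
\end{theorem}

\subsubsection{Bias Magnitude}

\begin{theorem}[Bias]
\label{thm:bias}
Assume Condition~\ref{C1}. For each $t\ge2$ there is a constant $C_t$, depending only on $t$ and $B$, such that for all $N\ge1$ and bounded $f$,
\begin{equation}
\left|\frac{\E[\hZ_t]}{\cZ_t}-1\right|\le\frac{C_t}{N},\qquad
\bigl|\E[\mu_t(f)]-p_t(f)\bigr|\le\frac{C_t\|f\|_\infty}{N}.
\end{equation}
\end{theorem}

\subsubsection{Adaptive Variants}
\label{sec:variants}

The same identities apply to several variants used in practice. The following supplement is not needed for the three theorems. Say that the moving step \emph{mixes to within} a deterministic $\kappa_N$ if $\|\cK_tf-p_t(f)\|_\infty\le\kappa_N\|f\|_\infty$ for all $t$ and $f$. Under the original ergodicity condition, $\cO(\log N)$ MCMC transitions give $\kappa_N\le1/N$.

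\begin{proposition}[Adaptive variants]
\label{prop:variants}
Assume Condition~\ref{C1}.
\begin{enumerate}
\item[(i)] If the moving step mixes to within $1/N$, then Theorems~\ref{thm:Z}--\ref{thm:bias} hold for any resampling scheme, and the kernels may be tuned on the earlier generations.
\item[(ii)] Let $\inf\cL>0$, and for $t\ge2$ let $\beta_t\in[0,1]$ be any measurable function of the earlier generations, so that $p_t$ and $\cZ_t$ are random. Suppose that either
\begin{enumerate}
\item[(a)] resampling is as in Section~\ref{sec:resampling}, and $\cK_t=\mathcal Q_{\beta_t}$ for a fixed family of kernels such that $\beta\mapsto\mathcal Q_\beta f$ is continuous on $[0,1]$ in the supremum norm for each $f$, or
\item[(b)] the moving step mixes to within $\kappa_N\to0$, with resampling and tuning as in (i).
\end{enumerate}
Then $\hZ_t/\cZ_t\xrightarrow{p}1$ and $\mu_t(f)-p_t(f)\xrightarrow{p}0$ for each $t\ge2$ and bounded $f$.
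\end{enumerate}
\end{proposition}

\noindent\textbf{Interpretation:} Part (i) includes systematic resampling. Part (ii) includes temperatures chosen by the effective sample size, and it does not require them to converge.

\section{Discussion}
\label{sec:discussion}

We have shown that the estimated constants perturb the PS weights only by a mean of the earlier ratios $\hZ_s/\cZ_s$. The resulting bound, Eq.~\ref{eq:mean}, holds at every point of $\Theta$ and for every outcome of the run, so the dependence between weights and particles plays no role in the consistency proof. This one inequality replaces the continuous mapping and Slutsky arguments in the first original proof and the Lipschitz estimate in the second. In the third, an exact identity between means replaces the Taylor expansion of $1/\hZ_s$. No negative moment of $\hZ_s$ appears, which is why the likelihood need not be bounded away from zero.

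The argument also closes three gaps in the original proofs. First, those proofs treat generation $s$ as an independent sample from $p_s$, which it generally is not after resampling and finitely many MCMC transitions. Eq.~\ref{eq:move} uses only conditional independence. Second, they assert that the ideal weight has the correct mean under each single target, that is, $p_s(v)=1$ for every $s<t$. Only the average over $s$ has this property. Indeed, for $t\ge3$ and a strictly increasing schedule, $v$ and $g_2$ are strictly increasing functions of $\cL$, so $p_2(v)-p_1(v)=\Cov_\pi(g_2,v)>0$ unless $\cL$ is almost surely constant. Third, the original bias argument assumes that $\hZ_s$ has variance of order $1/N$. Theorem~\ref{thm:Z} proves this.

Our constants grow rapidly with $t$ because we use no mixing. Like the original theorems, ours concern a fixed number of iterations and do not compare the variance of PS with that of standard SMC. Proposition~\ref{prop:variants} leaves open systematic resampling and tuned kernels when the number of MCMC transitions is fixed. Both need additional assumptions already in standard SMC~\citep{gerber2019,beskos2016}. A natural next step is to combine Eq.~\ref{eq:factor} with a mixing assumption to obtain bounds that remain useful over long runs.

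\section*{Appendix A\quad Proofs}

By linearity, we may take $\|f\|_\infty\le1$ throughout. Then $|\mu_t(f)|\le1$ and $\|\cK_tf\|_\infty\le1$.

\subsection*{A.1 Consistency of Normalizing Constant Estimates}

\begin{proof}
We show by induction on $t$ that, for all such $f$,
\begin{equation}
\label{eq:hyp}
\|r_t-1\|_2\le c_t/\sqrt N\qquad\text{and}\qquad\|\eta_t(f)-p_t(f)\|_2\le c_t/\sqrt N .
\end{equation}

\medskip
\noindent\textbf{Base Case}

We have $r_1=1$ and $c_1=1$, and the first generation is an independent sample from $p_1$.

\medskip
\noindent\textbf{Inductive Step}

Assume Eq.~\ref{eq:hyp} for all $s<t$, and put $d=c_{t-1}/\sqrt N$. The function $vf$ is deterministic and bounded by $tB$, so the first term on the right of Eq.~\ref{eq:reweight} has norm at most $tBd$. By Eq.~\ref{eq:mean}, the second has norm at most $tB\|\varepsilon\|_2\le tB(t-1)d$. Hence
\begin{equation}
\|r_t\,\mu_t(f)-p_t(f)\|_2\le t^2Bd,
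\end{equation}
and $f=1$ gives $\|r_t-1\|_2\le t^2Bd$. Eqs.~\ref{eq:resample} and~\ref{eq:move} now give, in turn,
\begin{align}
\|\mu_t(f)-p_t(f)\|_2&\le2t^2Bd,\label{eq:mubound}\\
\|\eta_t(f)-p_t(f)\|_2&\le2t^2Bd+1/\sqrt N\le3t^2Bd .
\end{align}
Since $3t^2Bd=c_t/\sqrt N$, the induction is complete.
\end{proof}

\subsection*{A.2 Consistency of Posterior Expectations}

\begin{proof}
The bound follows from Eq.~\ref{eq:mubound}, and $p_T=p_{T+1}=\cP$.
\end{proof}

\subsection*{A.3 Bias Magnitude}

\begin{proof}
We record two inequalities and then take expectations in the same three identities. Constants in $\cO(\cdot)$ depend only on $t$ and $B$.

\medskip
\noindent\textbf{Two Inequalities}

Let $A=\sum_{s<t}a_sr_s$ be the arithmetic mean corresponding to $H$. Then
\begin{equation}
A-H=\sum_{s<t}\frac{Ha_s}{r_s}(r_s-1)^2-(H-1)(A-1),
\end{equation}
because the sum expands to $HA-2H+1$. The coefficients $Ha_s/r_s$ are positive and sum to one, and both means are within $\varepsilon$ of $1$. Thus, everywhere on $\Theta$,
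\begin{equation}
\label{eq:AH}
|H-A|\le2\varepsilon^2 .
\end{equation}
Next, for a square-integrable $Y$ and a constant $y\in[-1,1]$, writing $Y=y+(Y-y)$ and using the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:CS}
\bigl|\E[(r_s-1)Y]\bigr|\le\bigl|\E[r_s-1]\bigr|+\|r_s-1\|_2\,\|Y-y\|_2 .
\end{equation}

\medskip
\noindent\textbf{Inductive Hypothesis}

Assume that $r_s-1$ and $\eta_s(f)-p_s(f)$ have mean $\cO(1/N)$ for all $s<t$, uniformly in $f$. For $s=1$ both means are zero.

\medskip
\noindent\textbf{Inductive Step}

The first term on the right of Eq.~\ref{eq:reweight} has mean $\cO(1/N)$ by the hypothesis. The second equals
\begin{equation}
\sum_{s<t}(r_s-1)\,\tilde\eta_t(a_svf)+\tilde\eta_t\bigl((H-A)vf\bigr).
\end{equation}
For each $s$, apply Eq.~\ref{eq:CS} with $Y=\tilde\eta_t(a_svf)$ and $y=\tilde p_t(a_svf)=p_t(a_sf)$. Both norms are $\cO(N^{-1/2})$ by Eq.~\ref{eq:hyp}, so each summand has mean $\cO(1/N)$. By Eq.~\ref{eq:AH}, the last term is at most $2tB\varepsilon^2$ in absolute value, and $\E\varepsilon^2=\cO(1/N)$ by Eq.~\ref{eq:hyp}. Hence $r_t\,\mu_t(f)-p_t(f)$ has mean $\cO(1/N)$, and $f=1$ gives
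\begin{equation}
\E[r_t-1]=\cO(1/N).
\end{equation}
Now apply Eq.~\ref{eq:CS} with $s=t$, $Y=\mu_t(f)$, and $y=p_t(f)$. By Theorems~\ref{thm:Z} and~\ref{thm:post}, the last term of Eq.~\ref{eq:resample} has mean $\cO(1/N)$, so
\begin{equation}
\E[\mu_t(f)-p_t(f)]=\cO(1/N).
\end{equation}
These are the two claimed bounds. The second, applied to $\cK_tf$ in Eq.~\ref{eq:move}, shows that $\eta_t(f)-p_t(f)$ has mean $\cO(1/N)$, which completes the induction.
\end{proof}

\subsection*{A.4 Adaptive Variants}

\begin{proof}
Eqs.~\ref{eq:factor}--\ref{eq:resample} and~\ref{eq:vbound} hold however the particles and temperatures were produced. If the moving step mixes to within $\kappa_N$, then conditioning on the earlier generations and on the resampled particles gives
\begin{equation}
\label{eq:mixing}
\eta_t(f)-p_t(f)=b+\xi,\qquad |b|\le\kappa_N,\qquad\E\xi=0,\qquad\|\xi\|_2\le1/\sqrt N .
\end{equation}
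For part (i), use this in place of Eq.~\ref{eq:move} in the two inductions above.

For part (ii), let $\Delta_N$ be a difference of two random probability measures such that $\Delta_N(h)\xrightarrow{p}0$ for each fixed bounded $h$. Then $\Delta_N(F)\xrightarrow{p}0$ also for random functions $F$ that stay in a fixed compact set for the supremum norm. Indeed, for any $\rho>0$, a finite $\rho$-net $h_1,\dots,h_k$ of that set gives $|\Delta_N(F)|\le\max_j|\Delta_N(h_j)|+2\rho$.

Assume that $r_s-1$ and $\eta_s(f)-p_s(f)$ tend to zero in probability for all $s<t$ and all $f$, as they do for $s=1$. Since $\log\cL$ is bounded, $vf$ depends continuously on $(\beta_2,\dots,\beta_t)\in[0,1]^{t-1}$ in the supremum norm, so it stays in a fixed compact set. Eqs.~\ref{eq:mean}--\ref{eq:resample} therefore give $r_t\xrightarrow{p}1$ and $\mu_t(f)-p_t(f)\xrightarrow{p}0$. It remains to show that $\eta_t(f)-p_t(f)\xrightarrow{p}0$. In case (a), this follows from Eq.~\ref{eq:move}, which still holds because $\beta_t$ is determined by the earlier generations, and from the compactness of $\{\mathcal Q_\beta f:0\le\beta\le1\}$. In case (b), it follows from Eq.~\ref{eq:mixing}.
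\end{proof}

\begin{thebibliography}{99}

\bibitem[Del Moral et~al.(2006)]{delmoral2006}
P.~Del Moral, A.~Doucet, and A.~Jasra.
Sequential Monte Carlo samplers.
\emph{Journal of the Royal Statistical Society, Series B}, 68(3):411--436, 2006.

\bibitem[Karamanis and Seljak(2024)]{karamanis2024}
M.~Karamanis and U.~Seljak.
Persistent sampling: Enhancing the efficiency of sequential Monte Carlo.
arXiv:2407.20722, 2024.

\bibitem[Veach and Guibas(1995)]{veach1995}
E.~Veach and L.~J. Guibas.
Optimally combining sampling techniques for Monte Carlo rendering.
In \emph{Proceedings of SIGGRAPH '95}, pages 419--428, 1995.

\bibitem[Owen and Zhou(2000)]{owen2000}
A.~Owen and Y.~Zhou.
Safe and effective importance sampling.
\emph{Journal of the American Statistical Association}, 95(449):135--143, 2000.

\bibitem[Nguyen et~al.(2016)]{nguyen2016}
T.~L.~T. Nguyen, F.~Septier, G.~W. Peters, and Y.~Delignon.
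Efficient sequential Monte-Carlo samplers for Bayesian inference.
\emph{IEEE Transactions on Signal Processing}, 64(5):1305--1319, 2016.

\bibitem[Marin et~al.(2012)]{marin2012}
J.-M. Marin, P.~Pudlo, and M.~Sedki.
Consistency of the adaptive multiple importance sampling.
arXiv:1211.2548, 2012.

\bibitem[Crisan and Doucet(2002)]{crisan2002}
D.~Crisan and A.~Doucet.
A survey of convergence results on particle filtering methods for practitioners.
\emph{IEEE Transactions on Signal Processing}, 50(3):736--746, 2002.

\bibitem[Crisan et~al.(2014)]{crisan2014}
D.~Crisan, J.~M\'iguez, and G.~R\'ios.
A simple scheme for the parallelization of particle filters and its application to the tracking of complex stochastic systems.
arXiv:1407.8071, 2014.

\bibitem[Agapiou et~al.(2017)]{agapiou2017}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart.
Importance sampling: Intrinsic dimension and computational cost.
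\emph{Statistical Science}, 32(3):405--431, 2017.

\bibitem[Shisha and Mond(1967)]{shisha1967}
O.~Shisha and B.~Mond.
Differences of means.
\emph{Bulletin of the American Mathematical Society}, 73(3):328--333, 1967.

\bibitem[Meyer(1984)]{meyer1984}
B.~Meyer.
Some inequalities for elementary mean values.
\emph{Mathematics of Computation}, 42(165):193--194, 1984.

\bibitem[Gerber et~al.(2019)]{gerber2019}
M.~Gerber, N.~Chopin, and N.~Whiteley.
Negative association, ordering and convergence of resampling methods.
\emph{Annals of Statistics}, 47(4):2236--2260, 2019.

\bibitem[Beskos et~al.(2016)]{beskos2016}
A.~Beskos, A.~Jasra, N.~Kantas, and A.~Thiery.
On the convergence of adaptive sequential Monte Carlo methods.
\emph{Annals of Applied Probability}, 26(2):1111--1146, 2016.

\end{thebibliography}

\end{document}
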